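# ExactPrivateML: Private Distributed Training without Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must private distributed training replace its activation function by a polynomial, and pay for accuracy with workers? We show that it need not. We present ExactPrivateML, which computes the exact fixed-point gradient of a generalized linear model, or of a ReLU network with one hidden layer, while hiding the data and the model information-theoretically. The $m$ samples are encoded once. Each iteration takes one round, and the workers never communicate with each other. For a fixed number $T$ of colluding workers, privacy is perfect and all overheads are polylogarithmic. For arbitrary $T$, $(K+T)m^{o(1)}$ workers suffice to give each worker a $1/K$ fraction of the work, with inverse-polynomial leakage. If more local computation is allowed, perfect privacy needs only $\mathrm{poly}(T,\log m)$ workers, and $O(\log m)$ for fixed $T$. The last bound is optimal for linear encodings, even with unlimited interaction.

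## I. Introduction

A data owner who offloads training wants the machines to learn nothing, each machine to carry a small part of the load, and her own work per iteration to be nearly independent of the number of samples. CodedPrivateML, due to So, Güler and Avestimehr [1], meets these goals for logistic regression. It replaces the sigmoid by a polynomial of degree $r$ and applies Lagrange coding [2]. With $T$ colluding workers and a load of $1/K$ per worker, it requires

$$N\ge(2r+1)(K+T-1)+1 \tag{1}$$

workers. The convergence proof in [1] takes $r$ arbitrarily large, and hence $N$ as well. Approximating the sigmoid to error $\epsilon$ on $[-R,R]$ takes degree of order $R\log(1/\epsilon)$. For the step functions in the gradients of the hinge loss and of ReLU networks, the exact degree is exponential in the word length. This leads to the question we study: *Can private workers compute the true gradient, at a cost that does not depend on how well polynomials approximate it?*

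We answer affirmatively. Let $L$ be the word length plus the logarithm of the problem size. Our results are as follows.

1. The gradient is computed exactly, with perfect privacy, by $K(TL)^{O(T^2)}$ workers. For fixed $T$, storage and total computation are nearly linear in the size of the dataset (Theorem 1).
2. For every $T$, the trade-off (1) holds for exact gradients with $2r+1$ replaced by $m^{o(1)}$, if inverse-polynomial leakage is allowed (Theorem 2).
3. With more local computation, perfect privacy is possible with $2^{O(T)}L$ workers, and also with $T^{O(1)}L^4$ workers (Theorem 3). Every linear encoding needs $\Omega(T\log m)$ workers to reach communication $m^{1-\Omega(1)}$ (Theorem 4).

The protocol works as follows. Split a sample $x$ into $k$ random pieces $x_l$, and give each worker all pieces but one. A worker who holds $x_l$ can compute $x_l\cdot w$ modulo a small prime in the clear. After a public random shift, the *integer* sum of these residues is concentrated on about $\sqrt k$ values. Any function of the sum is therefore a polynomial of degree about $\sqrt k$ in the residues. Since this is far below $k$, the workers can evaluate it on their shares. Several primes together determine $x\cdot w$. Finally, each worker's computation has the same form as the original one, so it can be split again. This hides the model, and each further split doubles the size of the smallest coalition that can learn anything.

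### A. Other related works

Approximate coded computing [3]–[5] treats real-valued or non-polynomial functions, but gives up exact recovery. Interactive protocols for bit decomposition, such as [6], are exact, but communicate for every sample in every iteration.

Our task is an instance of information-theoretic homomorphic secret sharing [7]. Barkol and Ishai [8] handle constant-depth Boolean circuits with polylogarithmically many servers, but that class excludes thresholds of inner products. Shamir sharing combined with the probabilistic polynomials of [9], [10] needs $T\sqrt d\,\mathrm{poly}(L)$ workers for $d$ features. This is the best previous bound we know with polynomial time and sublinear communication. The distributed point functions of Ball, Podolskii and Prior [11] allow a constant number of workers for fixed $T$. Used here, they need shares of size superpolynomial in $d$ and time exponential in $d$.

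Several of our ingredients are known.

- Interpolation on a concentration window, combined with the Chinese remainder theorem, comes from Srinivasan [9]; see also [10]. We apply it to the pieces of a sharing rather than to the features, which removes the factor $\sqrt d$.
- Random shifts appear in the number-on-the-forehead protocol of Chattopadhyay and Saks [12], following Grolmusz [13]. There the number of players is linear in the alphabet size.
- Converting replicated shares to polynomial shares is due to Cramer, Damgård and Ishai [14].
- Recursive emulation of workers is from [15]–[17], and random committees are from [18].
- Lemma 4 is related in spirit to the treatment of wrap-around in [19], and the simulation in Theorem 4 to the one in [20].

## II. System Model

The dataset $\mathbf X$ has rows $x_1,\dots,x_m\in\mathbb Z^d$, and the model is $w\in\mathbb Z^d$. These are fixed-point numbers of absolute value at most $2^b$. A *link* is a function $\varphi:\mathbb Z\to\mathbb Z$ with $|\varphi|\le2^b$. In each iteration the master needs

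$$G(w)=\sum_{i=1}^m\varphi(x_i\cdot w)\,x_i. \tag{2}$$

This is the gradient of $\sum_i\ell(x_i\cdot w)$ when $\varphi$ is a fixed-point version of $\ell'$. For classification, the label $\pm1$ is multiplied into $x_i$. For regression, it is appended to $x_i$, and $-1$ is appended to $w$.

Let $\delta\in(0,1/3]$ be the allowed failure probability per iteration. With logarithms to base two, put

$$L=b+\lceil\log(md/\delta)\rceil+2 .$$

Thus $L=O(\log m)$ when $d$, $2^b$ and $1/\delta$ are polynomial in $m$, as we assume in informal statements.

We call $\varphi$ *efficient* if each bit of $\varphi(z)$, for $|z|\le d4^b$, is computed from the bits of $z$ by a Boolean formula of size $L^{O(1)}$. Step functions are efficient. So is a $b$-bit implementation of the sigmoid by piecewise Taylor expansion, because iterated addition and multiplication have polynomial-size formulas [21].

The architecture is that of [1]. The master sends encoded data to $N$ workers once. In each iteration it sends one message to each worker, receives one reply, and chooses the next model. Workers follow the protocol but may collude. Let $\mathbf Z_{\mathcal T}$ be everything that a set $\mathcal T$ of workers receives over any fixed number of iterations. The protocol is *$T$-private* if $I(\mathbf X;\mathbf Z_{\mathcal T})=0$ for every distribution of $\mathbf X$ and every $|\mathcal T|\le T$.

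## III. The ExactPrivateML Protocol

The master divides the samples evenly among disjoint committees of $n$ workers and adds their results. We describe the four components for one committee.

### A. Residue Representation

Let $q_1<\dots<q_s$ be the shortest initial sequence of primes whose product $Q$ exceeds $2d4^b$. Then $s\le2L$, and $q_s=O(L)$ by Chebyshev's estimate. The residues of $x_i\cdot w$ modulo these primes determine it. All vectors are regarded as elements of $\mathbb Z_{Qp}^d$, for a prime $p$ chosen below.

Consider a party that holds a list of data vectors and a list of model vectors. A *program* for this party is an arithmetic circuit over $\mathbb F_p$ whose inputs, called *atoms*, are of two kinds:

- a coordinate of a held vector, reduced modulo $p$;
- a value $g(x'\cdot w'\bmod q)$, where $x'$ and $w'$ are held data and model vectors, $q\in\{q_1,\dots,q_s\}$, and $g:\mathbb Z_q\to\mathbb F_p$ is arbitrary.

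The *degree* of a program is its formal degree in the atoms. Lemma 1 gives a *root program* of degree at most $k_0=L^{O(1)}$ that computes $\varphi(x\cdot w)x$ from $x$ and $w$.

### B. Encoding the Dataset and the Model

For a sufficiently large absolute constant $C$, set

$$h=\lceil\log(T+1)\rceil,\quad \lambda=CT^3L,\quad a=\lceil4q_s\sqrt\lambda\rceil,\quad k_t=(ak_{t-1})^2,\quad n=k_1\cdots k_{2h}. \tag{3}$$

Let $p$ be the least prime exceeding $\max\{2m4^b,\,q_sn\}$. The workers are the leaves of a tree of depth $2h$, in which each node at depth $t-1$ has $k_t$ children. Inner nodes exist only in the master's bookkeeping.

To *split* a vector $v$ among $k$ children, draw pieces $v_1,\dots,v_k$ uniformly subject to $\sum_lv_l=v$. Child $j$ receives every piece except $v_j$. All splits use independent randomness.

The root holds the committee's samples and $w$. A node at depth less than $h$ splits each of its data vectors and copies its model vectors to its children. Every deeper inner node splits each of its model vectors and copies its data vectors. The data are split once, and the model is split afresh in each iteration.

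### C. Gradient Computation

In each iteration the master also broadcasts a fresh uniform $\sigma\in\mathbb Z_Q^n$. It determines the programs of all nodes, from the root down.

Suppose a node splits its data vectors among $k$ children. For an atom $g(x'\cdot w'\bmod q)$, define the integers

$$\theta_l=(x'_l\cdot w'+\sigma_l)\bmod q\ \in\{0,\dots,q-1\},\qquad\Theta=\sum_{l=1}^k\theta_l .$$

Then $\Theta\equiv x'\cdot w'+\sum_{l\le k}\sigma_l\pmod q$. The *window* is the set of integers in $[0,k(q-1)]$ within $q\sqrt{k\lambda}$ of $k(q-1)/2$. Let $\psi$ be the polynomial of least degree over $\mathbb F_p$ such that

$$\psi(y)=g\Big(\big(y-\textstyle\sum_{l\le k}\sigma_l\big)\bmod q\Big)\quad\text{for every $y$ in the window}.$$

With $\xi$ an indeterminate, make the following substitutions in the node's program:

$$g(x'\cdot w'\bmod q)\ \mapsto\ \psi\Big(\sum_{l=1}^k(1-\xi/l)\,\theta_l\Big),\qquad x'\ \mapsto\ \sum_{l=1}^k(1-\xi/l)\,x'_l . \tag{4}$$

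The second substitution applies to atoms of the first kind, and model coordinates are left unchanged. The program of child $j$ is obtained by setting $\xi=j$. This is a valid program for that child, because piece $j$ has coefficient zero and every other $\theta_l$ is one of the child's atoms.

Nodes that split model vectors are treated symmetrically. Each worker runs its program on its shares of each sample, and returns the sum over the samples.

### D. Decoding the Gradient and Model Update

The master works from the leaves up. At each inner node it interpolates a polynomial through the children's values at $\xi=1,\dots,k$, and evaluates it at $\xi=0$. It lifts the value at the root to integers in $(-p/2,p/2)$, adds the results of all committees, and updates $w$.

## IV. Theoretical Results

We begin with three lemmas, proved in Appendices A–C. The first supplies the root program.

**Lemma 1.** *For every link there is a program of degree $L^{O(1)}$ that computes $\varphi(x\cdot w)x \bmod p$. Its size is $dL^{O(1)}$ if $\varphi$ is efficient, and $4^bdL^{O(1)}$ in general.*

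The second shows that splitting preserves both the output and the form of a program.

**Lemma 2.** *Suppose a node at depth $t-1$ has a program of degree at most $k_{t-1}$, and let $k=k_t$.*

- *(Degree) After (4), the outputs are polynomials in $\xi$ of degree at most $k/2$. Each child's program has degree at most $k/2$, and its size is $O(k)$ times the parent's.*
- *(Correctness) If every sum $\Theta$ lies in its window, the value at $\xi=0$ is the parent's output. For any fixed pieces, a given $\Theta$ misses its window with probability at most $2e^{-2\lambda}$.*

The third concerns any tree in which every inner node splits all the vectors it holds.

**Lemma 3.** *Mark some leaves, and mark an inner node when at least two of its children are marked. If the root is unmarked, the joint distribution of the vectors at the marked leaves does not depend on the vectors at the root. If all leaves have depth $h$, a marked root requires at least $2^h$ marked leaves.*

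We now state the main result.

**Theorem 1.** *Let $\varphi$ be efficient. There is $\Gamma=(TL)^{O(T^2)}$ such that, for all $K\ge1$ and $N\ge K\Gamma$, ExactPrivateML has the following properties.*

- *(Exactness) In each iteration the master obtains $G(w)$ with probability at least $1-\delta$.*
- *(Privacy) The protocol is $T$-private.*
- *(Cost) Each worker stores at most $md/K+d\Gamma$ bits. In each iteration it performs at most that many bit operations and exchanges at most $d\Gamma$ bits.*

*For an arbitrary link the same holds, with the workers' running time multiplied by $4^b$.*

Drawing the committees at random handles coalitions of any size.

**Theorem 2.** *There is $\Gamma'=2^{O(L^{2/3}\log L)}$ such that, for all $K,T\ge1$ and $N\ge(K+T)\Gamma'$, the exactness and cost guarantees of Theorem 1 can be met with $\Gamma'$ in place of $\Gamma$. Every coalition $\mathcal T$ of at most $T$ workers, fixed before the encoding, satisfies $I(\mathbf X;\mathbf Z_{\mathcal T})\le\delta$.*

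Both theorems are proved in Appendix D.

**Remark 1.** With probability at least $1-J\delta$, the first $J$ iterates are identical to those of the same fixed-point algorithm run in the clear. Its convergence guarantees therefore carry over, with no term for polynomial approximation.

**Remark 2.** The proofs use only the degree and size of the root program, and a bound on its outputs. Consider a ReLU network with one hidden layer of $W$ units, output weights $v_u$, and square loss. Its gradient has degree at most five in the sample, the $v_u$, the activations $\max(0,x\cdot w_u)$, and their derivatives. Lemma 1 applies to each activation and derivative. Both theorems thus hold for such networks, after enlarging $L$ to $O(L+\log W)$, taking $p$ above twice the output bound, and replacing $d$ by $Wd$ in the costs.

### A. The Optimal Number of Workers

Far fewer workers suffice if they may compute for longer.

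**Theorem 3.** *For every link there are $T$-private protocols, with one round per iteration, that compute $G(w)$ exactly with probability at least $1-\delta$ and have the following parameters.*

- *(a) $N=2^{O(T)}L$. For fixed $T$, each worker stores $mdL^{O(1)}$ bits, exchanges $dL^{O(1)}$ bits per iteration, and runs in time $2^{O(L)}$.*
- *(b) $N=T^{O(1)}L^4$. Each worker stores $md(TL)^{O(\log T)}$ bits, exchanges $d(TL)^{O(\log T)}$ bits per iteration, and runs in time $2^{T^{O(1)}L}$.*

For the converse, call an encoding *linear* if worker $j$ stores $E_j(\mathbf X,R)$, where $R$ is uniform in a finite abelian group and $E_j$ is a group homomorphism in the pair $(\mathbf X,R)$. This covers Shamir sharing, Lagrange coding, and the encodings of Theorems 1 and 3.

We allow the master to retain $R$, but not $\mathbf X$. The model may be public. All parties may then run any randomized protocol, with any number of rounds and direct messages between workers, in which the bits exchanged so far determine who speaks next.

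**Theorem 4.** *Suppose $\varphi(z)=\varphi_-$ for $z\le-B$ and $\varphi(z)=\varphi_+\ne\varphi_-$ for $z\ge B$, where $B$ is a positive integer. Assume $d\ge\log m+1$, $2^b\ge2B\log m$ and $0\le\epsilon\le1/5$. Suppose a protocol on a $T$-private linear encoding exchanges at most $\kappa$ bits. If, for every $\mathbf X$ and $w$, it estimates $G(w)/m$ to within $\epsilon|\varphi_+-\varphi_-|$ in every coordinate with probability at least $2/3$, then*

$$N\ \ge\ \frac T2\log\frac{\min\{m,1/\epsilon\}}{\kappa+1}-O(T).$$

These theorems are proved in Appendices E and F.

**Remark 3.** The hypothesis on $\varphi$ holds for the hinge loss and for the fixed-point logistic link, which saturates. Let $T$ be fixed and $d$ polylogarithmic in $m$. Then $O(\log m)$ workers achieve polylogarithmic communication. With $o(\log m)$ workers, every linear encoding needs $m^{1-o(1)}$ bits for the exact gradient, and $m^{1/2-o(1)}$ bits for accuracy $m^{-1/2}$.

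### B. Complexity Analysis

The table gives upper bounds, in bits and bit operations, for Theorem 1. For Theorem 2, replace $\Gamma$ by $\Gamma'$.

| | One-time cost | Computation per iteration | Communication per iteration |
|---|---|---|---|
| Master | $md\Gamma$ (encoding) | $Nd\Gamma$ | $Nd\Gamma$ |
| Worker | $md/K+d\Gamma$ (storage) | $md/K+d\Gamma$ | $d\Gamma$ |

## V. Conclusion and Discussion

Polynomial approximation is not inherent to information-theoretically private training. For a fixed collusion threshold, exact gradients cost a polylogarithmic overhead, and the least number of workers for linear encodings is $\Theta(\log m)$.

Our results are asymptotic. The constants and exponents are far too large for clusters of the size used in [1], and we report no experiments. We have not obtained perfect privacy, polynomial dependence on $T$, and nearly linear running time in a single protocol. Nor does the method handle two wide non-polynomial layers in succession. Both problems remain open.

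## References

[1] J. So, B. Güler, A. S. Avestimehr, "CodedPrivateML: A fast and privacy-preserving framework for distributed machine learning," *IEEE JSAIT*, 2021; arXiv:1902.00641.

[2] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] M. Soleymani, H. Mahdavifar, A. S. Avestimehr, "Analog Lagrange coded computing," *IEEE JSAIT*, 2021.

[4] T. Jahani-Nezhad, M. A. Maddah-Ali, "Berrut approximated coded computing," *IEEE TPAMI*, 2023.

[5] P. Moradi, B. Tahmasebi, M. A. Maddah-Ali, "Learning-theoretic foundation for general coded computing: The straggler setting," arXiv:2608.28910.

[6] R. Kikuchi et al., "Efficient bit-decomposition and modulus-conversion protocols with an honest majority," ePrint 2018/387.

[7] E. Boyle, N. Gilboa, Y. Ishai, H. Lin, S. Tessaro, "Foundations of homomorphic secret sharing," *ITCS*, 2018.

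[8] O. Barkol, Y. Ishai, "Secure computation of constant-depth circuits with applications to database search problems," *CRYPTO*, 2005.

[9] S. Srinivasan, "On improved degree lower bounds for polynomial approximation," *FSTTCS*, 2013.

[10] J. Alman, R. Williams, "Probabilistic polynomials and Hamming nearest neighbors," *FOCS*, 2015.

[11] M. Ball, V. Podolskii, M. Prior, "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483.

[12] A. Chattopadhyay, M. Saks, "The power of super-logarithmic number of players," *RANDOM*, 2014.

[13] V. Grolmusz, "The BNS lower bound for multi-party protocols is nearly optimal," *Inform. and Comput.*, 1994.

[14] R. Cramer, I. Damgård, Y. Ishai, "Share conversion, pseudorandom secret-sharing and applications to secure computation," *TCC*, 2005.

[15] M. Hirt, U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, 2000.

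[16] G. Cohen et al., "Efficient multiparty protocols via log-depth threshold formulae," *CRYPTO*, 2013.

[17] O. Barkol, Y. Ishai, E. Weinreb, "On locally decodable codes, self-correctable codes, and $t$-private PIR," *Algorithmica*, 2010.

[18] G. Bracha, "An $O(\log n)$ expected rounds randomized Byzantine generals protocol," *J. ACM*, 1987.

[19] J. H. Cheon et al., "Bootstrapping for approximate homomorphic encryption," *EUROCRYPT*, 2018.

[20] O. Barkol, Y. Ishai, E. Weinreb, "On $d$-multiplicative secret sharing," *J. Cryptology*, 2010.

[21] P. Beame, S. Cook, H. J. Hoover, "Log depth circuits for division and related problems," *SIAM J. Comput.*, 1986.

[22] L. Babai, N. Nisan, M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *JCSS*, 1992.

## Appendix

### A. Proof of Lemma 1

Let $z=x\cdot w$, so that $|z|\le d4^b<Q/2$. The indicators $Y_{q,\rho}=\mathbb 1[z\equiv\rho\bmod q]$ are atoms. For any link,

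$$\varphi(z)=\sum_{|y|\le d4^b}\varphi(y)\prod_{i=1}^sY_{q_i,\,y\bmod q_i}.$$

This expression has degree $s$ and size $O(sd4^b)$.

Now let $\varphi$ be efficient. Let $e_{q,\rho}\in[0,Q)$ be congruent to $\rho$ modulo $q$ and to zero modulo the other primes. The integer $\sum_{q,\rho}Y_{q,\rho}e_{q,\rho}$ lies in $[0,sQ)$ and is congruent to $z$ modulo $Q$. Subtracting the nearest multiple of $Q$ gives $z$.

These steps use only iterated addition, comparison and selection, so the bits of $z$ have formulas of size $L^{O(1)}$ in the $Y_{q,\rho}$. Compose them with the formulas for $\varphi$, written with NOT and AND. Replace NOT by $y\mapsto1-y$ and AND by multiplication. The formal degree is at most the number of leaves, and $\varphi(z)$ is a linear combination of its bits.

In both cases, finish by multiplying by each coordinate of $x$. ∎

### B. Proof of Lemma 2

*(Degree)* Put $r=k_{t-1}$, so that $k=(ar)^2$. The window has at most $2q\sqrt{k\lambda}+1$ points. They are distinct in $\mathbb F_p$ because $p>kq$. Hence

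$$\deg\psi\le2q\sqrt{k\lambda}\le a\sqrt k/2=k/(2r).$$

Since also $k/(2r)\ge1$, each atom is replaced by an expression of degree at most $k/(2r)$, both in $\xi$ and in the new atoms. A program of degree at most $r$ therefore acquires degree at most $k/2$ in both senses. By Horner's rule, each replacement has $O(k)$ gates.

*(Correctness)* At $\xi=0$, the expressions in (4) equal $\psi(\Theta)$ and $x'$. If $\Theta$ is in the window, then $\psi(\Theta)=g(x'\cdot w'\bmod q)$.

For fixed pieces, the $\theta_l$ are independent and uniform on $\{0,\dots,q-1\}$. Hoeffding's inequality gives

$$\Pr\big[|\Theta-k(q-1)/2|>q\sqrt{k\lambda}\big]\le2e^{-2\lambda}.\qquad∎$$

### C. Proof of Lemma 3

We show by induction on height that, for an unmarked node, the joint distribution of the vectors at the marked leaves below it does not depend on what the node holds. This is trivial for an unmarked leaf.

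An unmarked inner node has at most one marked child. Given the children's vectors, their subtrees are independent, and the subtrees of unmarked children contribute fixed distributions by induction. The marked child, if there is one, misses one piece of every vector. Its vectors are therefore independent and uniform, whatever the parent holds. This proves the first claim.

The second follows because every marked inner node has at least two marked children. ∎

### D. Proofs of Theorems 1 and 2

*(Parameters)* By (3), $a^2k_t=(a^2k_{t-1})^2$, so $k_t\le(a^2k_0)^{2^t}$. Since $2^h\le2T$,

$$n\le(a^2k_0)^{2^{2h+1}}\le(a^2k_0)^{8T^2}=(TL)^{O(T^2)}.$$

In particular $\ln n=O(T^2\log(CTL))$. For a sufficiently large constant $C$, we get

$$2msn^2e^{-2\lambda}\le\delta. \tag{5}$$

*(Exactness)* Fix all pieces. The vector $\sigma$ is independent of them. Each sum $\Theta$ is specified by a sample, an inner node, a prime $q$, and a pair $(x',w')$ held by that node. It does not depend on $g$.

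There are at most $n$ inner nodes per committee, and each holds at most $n$ pairs per sample. By Lemma 2 and (5), all these sums lie in their windows with probability at least $1-\delta$.

Suppose they do. Lemma 2 applies at every depth by induction, and its polynomials can be summed over the samples. Thus interpolation recovers each node's summed output from those of its children. At the root, the integer entries have absolute value at most $m4^b<p/2$, so the lift is correct.

*(Privacy)* Each committee contains at most $T<2^h$ members of the coalition.

For the data, apply Lemma 3 to the top $h$ levels, marking a node at depth $h$ if a coalition member lies below it. The data vectors seen by the coalition then have a distribution that does not depend on $\mathbf X$.

For the model, condition on $\mathbf X$ and on everything before the current iteration, which fixes $w$. Apply Lemma 3 to each subtree rooted at depth $h$. These subtrees use fresh independent randomness. So the new messages, together with $\sigma$, have a fixed conditional distribution.

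By induction over the iterations, $\mathbf Z_{\mathcal T}$ is independent of $\mathbf X$.

*(Cost)* A worker holds at most $n$ vectors per sample and at most $n$ model vectors. Each entry has $O(L+\log n)$ bits. Its program is at most $2^{O(h)}n$ times as large as the root program, and each $\psi$ is found in time polynomial in $n$ and $L$.

Hence there is $\Gamma_0=(TL)^{O(T^2)}$ such that a worker's storage and time per sample, and its communication per iteration, are at most $d\Gamma_0$. For an arbitrary link, the time gains the factor $4^b$ from Lemma 1.

Use $\min\{m,\lceil K\Gamma_0\rceil\}$ committees. Each has at most $m/(K\Gamma_0)+1$ samples, so the worker's load is at most $md/K+d\Gamma_0$. The master spends $d\,\mathrm{poly}(n,L)$ operations to split one vector through a tree or to decode one committee. A suitable $\Gamma=\Gamma_0\,\mathrm{poly}(n,L)$ gives all the stated bounds, including those in the table. This proves Theorem 1.

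*(Theorem 2)* Run the protocol with privacy parameter $t=\lceil L^{1/3}\rceil$. Its overhead is $\Gamma=2^{O(L^{2/3}\log L)}$. Put $\Gamma'=2^{2L/t}\Gamma$, and choose the disjoint committees uniformly at random among the $N$ workers.

A given committee contains more than $t$ members of $\mathcal T$ with probability at most

$$\binom n{t+1}(T/N)^{t+1}\le(nT/N)^{t+1}\le2^{-2L}.$$

There are at most $m\le2^L$ committees, so this happens to some committee with probability at most $2^{-L}$. For every other assignment, the privacy proof above applies unchanged. The assignment is independent of $\mathbf X$, so

$$I(\mathbf X;\mathbf Z_{\mathcal T})\le I(\mathbf X;\mathbf Z_{\mathcal T}\mid\text{assignment})\le2^{-L}H(\mathbf X)\le2^{-L}md(b+2)\le\delta.\qquad∎$$

### E. Proof of Theorem 3

The degree in Lemma 2 squares with each split. We now split Fourier characters one at a time, so that the relevant parameter grows only by a constant factor.

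**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For every even $k$ there is a Laurent polynomial $P(u)=\sum_{\alpha\in\mathbb Z^k}\beta_\alpha u^\alpha$ with at most $2^{C_0k}$ terms and $|\beta_\alpha|\le2^{C_0k}$, in which every exponent $\alpha$ has at least $k/2$ zero coordinates. For odd $\mu$ and independent uniform $\mu$-th roots of unity $u_1,\dots,u_k$,*

$$\Pr\big[|P(u)-u_1\cdots u_k|>e^{-k/10}\big]\le3e^{-k/8000}.$$

*Proof.* For $\tau\in\mathbb C$, let $f_\tau(\theta)=e^{i\tau\theta}$ on $(-\pi,\pi)$. Its Fourier coefficients $\hat f_\tau(j)$ are entire functions of $\tau$. For an integer $M\ge1$, define the corrected Fejér mean

$$g(\tau,u)=\sum_{|j|\le M}\Big(1-\frac{|j|}{M+1}\Big)\hat f_\tau(j)\,u^j+\frac{\tau u}{M+1}.$$

Then $g(0,u)=1$ and $g(1,u)=u$.

For $|\tau|=2$, the functions $f_\tau$ are uniformly bounded and uniformly Lipschitz on $(-\pi,\pi)$. The Fejér kernel is nonnegative, has mean one, and concentrates at zero. Consequently $|g(\tau,e^{i\theta})e^{-i\tau\theta}|$ is bounded by an absolute constant $A$. For each $\eta>0$, it tends to one as $M\to\infty$, uniformly for $|\tau|=2$ and $|\theta|\le\pi-\eta$.

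For odd $\mu$, at most an $\eta$ fraction of the $\mu$-th roots of unity have argument $|\theta|>\pi-\eta$. Take $\eta=1/(40A)$, and then fix a sufficiently large absolute constant $M$. Writing $u_l=e^{i\theta_l}$ with $|\theta_l|<\pi$, we obtain

$$\mathbb E\,\big|g(\tau,u_l)e^{-i\tau\theta_l}\big|\le1+1/20\qquad(|\tau|=2). \tag{6}$$

Expand $\prod_lg(\tau,u_l)=\sum_{j\ge0}P_j(u)\tau^j$, and let $P=\sum_{j\le k/2}P_j$.

The coefficient of $u^j$ in $g$ vanishes at $\tau=0$ whenever $j\ne0$. Hence every exponent in $P$ has at most $k/2$ nonzero coordinates. There are at most $(2M+1)^k$ exponents. Cauchy's estimate on $|\tau|=2$ bounds the coefficients by $2(e^{2\pi}+1)^k$.

It remains to bound the error. Put $\Theta=\sum_l\theta_l$, and let $V$ be the average of $\prod_l|g(\tau,u_l)e^{-i\tau\theta_l}|$ over the circle $|\tau|=2$. Cauchy's formula gives $|P_j(u)|\le2^{-j}e^{2|\Theta|}V$. Evaluating the series at $\tau=1$,

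$$|P(u)-u_1\cdots u_k|\le2^{-k/2}e^{2|\Theta|}V .$$

By (6) and independence, $\mathbb EV\le e^{k/20}$, so $\Pr[V>e^{k/10}]\le e^{-k/20}$. The $\theta_l$ have mean zero, so Hoeffding's inequality gives $\Pr[|\Theta|>k/20]\le2e^{-k/(800\pi^2)}$. Outside these two events the error is at most $2^{-k/2}e^{k/5}\le e^{-k/10}$. ∎

Fix an odd modulus $\mu$ and write $\omega=e^{2\pi i/\mu}$. A *phase sum of size $\Lambda$* is a sum of at most $2^\Lambda$ terms $\beta\,\omega^{F(v)}$, where $|\beta|\le2^\Lambda$ and $F$ is a polynomial of degree at most two over $\mathbb Z_\mu$.

The *replicated sharing* of $v$ among $n$ workers writes $v=\sum_Av_A$, with pieces uniform subject to this sum and indexed by the $T$-subsets $A$ of $[n]$. Worker $j$ receives the pieces with $j\notin A$. Any $T$ workers miss a common piece, so their view is independent of $v$. For $T=1$ this is the splitting of Section III.

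**Lemma 5.** *There is an absolute constant $D\ge2^{10}$ with the following property. Let $H$ be a phase sum of integer size $\Lambda\ge1$, and let $n=D^T\Lambda$. Using public randomness, one can choose phase sums $H_1,\dots,H_n$ of size $n$, with $H_j$ depending only on worker $j$'s pieces, such that for all fixed pieces*

$$\Pr\Big[\big|H(v)-\textstyle\sum_jH_j\big|>2^{-\Lambda}\Big]\le2^{-\Lambda}.$$

*Proof.* Expand each $F$ as a polynomial in the pieces. The *blind set* of a monomial is the union of the sets $A$ indexing its variables. It has at most $2T$ elements, and all workers outside it can evaluate the monomial.

We transform $H$ in $2T$ stages, using powers of two $C_1,C_2\ge2$ chosen below. After $t$ stages the following will hold:

- we have a phase sum of size $\Lambda_t=C_2^t\Lambda$;
- each term carries an *active set* $W$ of $n/2^t$ workers;
- every monomial in that term's exponent has a blind set meeting $W$ in at most $2T-t$ workers.

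Initially $W=[n]$ for all terms.

For the next stage, let $k=C_1\Lambda_t$ and draw a public uniform $\sigma\in\mathbb Z_\mu^k$. Given a term $\beta\omega^F$, partition its active set into $k$ equal groups. Assign each monomial of $F$ to a group that its blind set meets, or to any group if there is none. This writes $F=\sum_lF_l$.

The values $u_l=\omega^{F_l+\sigma_l}$ are independent uniform roots of unity, and $\omega^F=\omega^{-\sum\sigma_l}\prod_lu_l$. Replace the product by $P(u)$ from Lemma 4. The term becomes

$$\sum_\alpha\beta\beta_\alpha\,\omega^{\sum_l(\alpha_l-1)\sigma_l}\;\omega^{\sum_l\alpha_lF_l}.$$

Give the summand indexed by $\alpha$ an active set consisting of $k/2$ groups with $\alpha_l=0$. A surviving monomial belongs to some $F_l$ with $\alpha_l\ne0$. If its blind set met $W$, then it met group $l$, which has just been removed. So the condition on blind sets is maintained.

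Except with probability $3\cdot2^{\Lambda_t}e^{-k/8000}$, this stage changes the value by at most $4^{\Lambda_t}e^{-k/10}$. Choose $C_1$ so that both quantities are at most $2^{-\Lambda_t-1}$. The new size is at most $\Lambda_t+C_0k$, so we may take any $C_2\ge1+C_0C_1$. With $D=(2C_1C_2)^2$, all the group sizes are integers and $\Lambda_{2T}\le n$.

Since $\Lambda_t\ge\Lambda+t$, the errors and the failure probabilities each sum to at most $2^{-\Lambda}$. After $2T$ stages, every blind set misses its active set. Assign each term to one of its active workers. ∎

*Proof of Theorem 3.* Let $\mu=2d4^b+1$. The product $\varphi(x_i\cdot w)x_{ij}$ is a function, bounded by $4^b$, of the pair $(x_i\cdot w,x_{ij})\in\mathbb Z_\mu^2$. Expand this function in the characters of $\mathbb Z_\mu^2$ and sum over $i$. Each coordinate of $G(w)$ becomes a phase sum in $v=(\mathbf X,w)$ with $m\mu^2$ terms. Choose its size $\Lambda=O(L)$ large enough that $2^{1-\Lambda}\le\min\{\delta/d,1/8\}$.

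*(a)* Use replicated sharing among $N=D^T\Lambda$ workers, once for $\mathbf X$ and afresh for each $w$. For every coordinate of $G$, worker $j$ returns the real part of $H_j$ to within $1/(8N)$. By Lemma 5 and a union bound, rounding the sum of the replies gives $G(w)$ with probability at least $1-\delta$. Privacy follows by induction over the iterations, as in Appendix D.

Each worker holds at most $N^T$ pieces of each vector, evaluates at most $2^N$ terms per coordinate, and returns $O(N)$ bits per coordinate. This gives the stated costs.

*(b)* Let $h=\lceil\log(2T)\rceil$. Apply Lemma 5 with threshold one recursively, for $h$ levels, with fresh public randomness at each level. A node at depth $t$ has a phase sum of size $\Lambda^{(t)}=D^t\Lambda$. It splits all its vectors among $\Lambda^{(t+1)}$ children.

For $t\ge1$, the number of nodes at depth $t$ is at most

$$(\Lambda^{(t)})^t\le2^{\log^2\Lambda^{(t)}}\le2^{\Lambda^{(t)}/2},$$

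and $\Lambda^{(t)}/2\ge\Lambda+t$. Each of these nodes contributes at most $2^{-\Lambda^{(t)}}$ to the error and to the failure probability. Both totals are therefore at most $2^{1-\Lambda}$, and the master can round as in (a).

It remains to assign the leaves to few workers. Every node has at most $k=D^h\Lambda=T^{O(1)}L$ children. Let $N=(k^2T)^2$, and assign each leaf independently to a uniformly random worker.

Fix a coalition of $T$ workers and mark its leaves. Let $\pi_t$ be the probability that a node at height $t$ is marked, in the sense of Lemma 3. Then $\pi_0=T/N$, and $\pi_{t+1}\le k^2\pi_t^2$ because different subtrees are independent. Hence

$$k^2\pi_h\le(k^2T/N)^{2^h}=N^{-2^{h-1}}\le N^{-T}.$$

There are at most $N^T$ coalitions and $k>1$. So some assignment leaves the root unmarked for every coalition. Fix that assignment. By Lemma 3, the protocol is $T$-private.

There are at most $k^h=(TL)^{O(\log T)}$ leaves. Each holds at most $k^h$ pieces of each vector and evaluates at most $2^k$ terms per coordinate. This gives the stated costs. ∎

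### F. Proof of Theorem 4

We use the following theorem of Babai, Nisan and Szegedy [22]. Suppose $k$ players are given a binary matrix with $m'$ rows and $k$ columns, and player $t$ sees every column except column $t$. Any public-coin protocol that computes the parity of the number of all-ones rows, with error at most $1/3$, communicates $\Omega(m'/4^k)-O(1)$ bits.

Put $k=\lceil N/T\rceil+1$. If $k>\log m$, the conclusion is immediate, so assume $k\le\log m$. Let $m'=\min\{m,\lfloor1/(5\epsilon)\rfloor\}$, with $m'=m$ if $\epsilon=0$.

*(The instance)* Given the players' matrix, append a column of ones and repeat each row $\lfloor m/m'\rfloor$ times. Pad with zero rows and columns to obtain $\mathbf X$. Let $w$ have its first $k$ coordinates equal to $2B$, its next coordinate equal to $-(2k-1)B$, and all others zero.

An all-ones row has inner product $B$ with $w$. Every other row apart from the padding has inner product at most $-B$. Coordinate $k+1$ of $G(w)/m$ is therefore a known affine function of the number of all-ones rows. Its slope has absolute value at least

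$$|\varphi_+-\varphi_-|/(2m')>2\epsilon|\varphi_+-\varphi_-|.$$

So the master's estimate determines that number.

*(The simulation)* Partition the workers into $k-1$ groups of size at most $T$. Let $\mathbf X_t$ be $\mathbf X$ with every column except column $t$ set to zero.

By privacy, the shares of group $t$ have the same distribution for $\mathbf X_t$ as for the zero dataset. For the zero dataset, the all-zero shares occur with positive probability. Hence there is an element $R_t$, depending only on column $t$, such that

$$E_j(\mathbf X_t,R_t)=0\quad\text{for every worker $j$ in group $t$}.$$

Draw $R_0$ uniformly from the public coins, and set $R=R_0+\sum_{t<k}R_t$. Then $R$ is uniform, as the encoding requires.

For $t<k$, player $t$ can compute the shares of group $t$, because they equal $E_j(\mathbf X-\mathbf X_t,\,R-R_t)$, which does not depend on column $t$. Player $k$ sees columns $1,\dots,k-1$, so knows $R$ and can play the master.

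The players can thus simulate the protocol and announce the parity using $\kappa+1$ bits. By [22], $\kappa+1=\Omega(m'/4^k)$. Taking logarithms and using $k\le N/T+2$ gives the stated bound. ∎
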